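\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{pre}[thm]{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{exa}{Example}
\newtheorem{alg}{Algorithm}
\newcommand{\cX}{\underline{\mathbf X}}
\newcommand{\cY}{\underline{\mathbf Y}}
\newcommand{\cQ}{\underline{\mathbf Q}}
\newcommand{\cOm}{\underline{\mathbf \Omega}}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\I}{\mathbf I}
\newcommand{\bH}{\mathbf H}
\newcommand{\Om}{\mathbf \Omega}
\newcommand{\bP}{\mathbf \Pi}
\newcommand{\om}{\boldsymbol\omega}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
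\DeclareMathOperator{\orth}{orth}

\title{A Short Proof of the Error Bound for the Randomized Tensor Singular Value Decomposition with Any Number of Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized algorithm of Ahmadi-Asl, Phan and Cichocki computes a tensor singular value decomposition (t-SVD) from $v$ passes over the data, where $v$ may be odd. We give a short, self-contained proof of its average error bound. A scalar inequality reduces $v$ passes to two, and the bound for two passes follows by comparing two expected Gram determinants. The proof needs no structural error bound, pseudoinverse or Wishart moment. It treats even and odd $v$, real and complex Fourier slices, and both definitions of a Gaussian tensor at once. For one of these definitions, the moment identity behind the earlier proofs fails. We also correct the indexing of the original statement: the exponent of the singular value gap is $2(2q-1)$, where $q=(v-1)/2$ counts power steps rather than passes. No larger exponent is possible.
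\end{abstract}

\section{Introduction}
The singular value decomposition can be carried from matrices to tensors in several ways. The tensor SVD (t-SVD) of Kilmer and Martin \cite{KM} stays particularly close to the matrix case, because a Fourier transform along the third mode turns it into a family of matrix SVDs. For large tensors these SVDs are expensive, and randomized methods \cite{HMT} are used instead.

The cost of such methods is often dominated by the number of passes over the data. The randomized t-SVD of Zhang, Saibaba, Kilmer and Aeron \cite{ZSKA} makes an even number of passes. Building on the matrix algorithm of Bjarkason \cite{Bj}, Ahmadi-Asl, Phan and Cichocki \cite{APC} allowed any number. Their main result, \cite[Theorem 4]{APC}, bounds the average Frobenius error when this number is odd.

The proofs in \cite{APC,ZSKA} follow Halko, Martinsson and Tropp \cite{HMT}. The random matrix is written in the basis of right singular vectors and split into blocks $\Om_1,\Om_2$. A deterministic \emph{structural bound} controls the error through $\Om_2\Om_1^\dagger$. This product is then averaged, using the independence of the blocks and the mean of an inverse Wishart matrix. The simplest version we know obtains the structural bound from an explicit approximant and keeps the remaining steps; see the survey \cite[Theorem 4.6]{EKN}, and \cite{Sai} for structural bounds for subspace iteration. Epperly and Webber \cite{EW} have recently found the sharp dimension-dependent constant for two passes. In these Gaussian analyses, the law of the random matrix must be invariant under the unitary group of the field of the data. With the random tensor defined in \cite{APC,ZSKA}, however, a real Gaussian matrix multiplies complex Fourier slices, and the blocks need not be independent.

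We replace this scheme with the determinant calculation used for volume sampling by Deshpande, Rademacher, Vempala and Wang \cite{DRVW} and by Guruswami and Sinop \cite{GS}. Epperly \cite{Ep} recently applied related calculations to randomly pivoted Cholesky. The step that we have not seen elsewhere is that a Gaussian sketch is a mixture of distributions in which, after a rotation, two columns are fixed and the others are volume sampled. Its proof is the familiar formula for a reciprocal determinant as a Gaussian integral.

This paper contributes the following:
\begin{itemize}
\item A reduction, a few lines long, from any number of passes to two. For real matrices it derives the result directly from the basic bound of \cite{HMT}, and so replaces the block matrix analysis in \cite{APC}.
\item A short proof of that basic bound from first principles, which also covers a complex matrix with a real Gaussian sketch.
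\item An example showing that the resulting exponent is optimal, so that the larger exponent printed in \cite{APC} needs correction.
\end{itemize}

Section \ref{sec:pre} fixes the notation and Section \ref{sec:tsvd} recalls the tensor factorizations. Section \ref{sec:main} states the algorithm and the theorems. Two examples follow in Section \ref{sec:ex}, and Section \ref{sec:con} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
We write $\cX$, $\X$ and $\x$ for a real third-order tensor, a matrix and a vector. The conjugate transpose is $\X^*$. Singular values are listed in decreasing order and padded with zeros. For $\cX\in\mathbb R^{I_1\times I_2\times I_3}$, the \emph{Fourier slices} are
\[
\widehat\X^{(i)}=\sum_{t=1}^{I_3}\zeta^{(i-1)(t-1)}\,\cX(:,:,t),\qquad \zeta=e^{-2\pi\sqrt{-1}/I_3},\quad 1\le i\le I_3,
\]
and Parseval's identity reads
\begin{equation}\label{parseval}
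\|\cX\|_F^2=\frac1{I_3}\sum_{i=1}^{I_3}\|\widehat\X^{(i)}\|_F^2 .
\end{equation}

\begin{defn}[t-product and transpose]
The tensors $\cX*\cY$ and $\cX^T$ are those with Fourier slices $\widehat\X^{(i)}\widehat\Y^{(i)}$ and $(\widehat\X^{(i)})^*$, respectively.
\end{defn}

\begin{defn}[Gaussian tensor]\label{def:gt}
A \emph{dense} Gaussian tensor has independent standard normal entries. A \emph{first-slice} Gaussian tensor has such entries in its first frontal slice and zeros elsewhere.
\end{defn}

The first kind appears in \cite[Algorithm 6]{APC}, and the second in \cite[Definition 6]{APC} and \cite{ZSKA}. The next definition covers the Fourier slices of both.

\begin{defn}[Gaussian test matrix]
A \emph{Gaussian test matrix} is a finite sum $\Om=\sum_t c_t\mathbf G_t$, where the $\mathbf G_t$ are independent real standard Gaussian $n\times L$ matrices and the constants $c_t\in\mathbb C$ satisfy $\sum_t|c_t|^2=1$.
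\end{defn}

We use three properties of such a matrix.
\begin{enumerate}
\item[(G1)] Its columns $\om_1,\dots,\om_L$ are independent and identically distributed, and $\E\,\om_1\om_1^*=\I$.
\item[(G2)] $\Om\mathbf O$ has the same law as $\Om$ for every real orthogonal $\mathbf O$.
\item[(G3)] For every fixed $\A$, almost surely $\rank(\A\Om)=\min\{\rank\A,L\}$.
\end{enumerate}
The first two are inherited from the $\mathbf G_t$. For the third, if $\mathbf w\ne\mathbf 0$, then the real or the imaginary part of $\mathbf w^*\om_1$ is a nondegenerate normal variable. Thus a column almost surely avoids any fixed proper subspace, and each column of $\A\Om$ raises the rank until $\range(\A)$ is filled.

Finally, $\Delta(\y_1,\dots,\y_d)$ denotes the Gram determinant of the columns of $\Y=[\y_1,\dots,\y_d]$. The Gram--Schmidt process gives
\begin{equation}\label{gram}
\Delta(\y_1,\dots,\y_d)=\det(\Y^*\Y)=\prod_{t=1}^d \operatorname{dist}\big(\y_t,\operatorname{span}\{\y_1,\dots,\y_{t-1}\}\big)^2 .
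\end{equation}

\section{Tensor SVD and tensor QR decomposition}\label{sec:tsvd}
The t-SVD $\cX=\underline{\mathbf U}*\underline{\mathbf S}*\underline{\mathbf V}^T$ consists of an SVD of every Fourier slice. Conjugate slices are given conjugate factors, so that the resulting tensors are real \cite{KM}. We write $\sigma_j^{(i)}$ for the $j$-th singular value of $\widehat\X^{(i)}$. It is the $i$-th Fourier coefficient of the tube $\underline{\mathbf S}(j,j,:)$.

In the same way, the t-QR decomposition $\cX=\cQ*\underline{\mathbf R}$ consists of an economy QR decomposition of every Fourier slice, and we put $\orth(\cX)=\cQ$. Each $\widehat{\mathbf Q}^{(i)}$ has orthonormal columns, and its range contains that of $\widehat\X^{(i)}$.

\section{Error bounds for the pass-efficient randomized t-SVD}\label{sec:main}
Throughout, $R\ge1$ is the target rank, $P\ge2$ is the oversampling parameter, $L=R+P$, and $v\ge2$ is the number of passes. As in \cite{APC}, the bounds concern the approximation before its final truncation, so we state \cite[Algorithm 6]{APC} up to that point.

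\begin{alg}\label{alg}
The input is $\cX\in\mathbb R^{I_1\times I_2\times I_3}$ and a Gaussian tensor $\cOm\in\mathbb R^{I_2\times L\times I_3}$.
\begin{enumerate}
\item Set $\cQ_1=\cOm$.
\item For $t=1,\dots,v$, set $\cQ_2=\orth(\cX*\cQ_1)$ if $t$ is odd, and $\cQ_1=\orth(\cX^T*\cQ_2)$ if $t$ is even.
\item The last t-QR decomposition provides, in factored form,
\[
\cX_v=\begin{cases}\cX*\cQ_1*\cQ_1^T,& v\text{ odd},\\ \cQ_2*\cQ_2^T*\cX,& v\text{ even}.\end{cases}
\]
\end{enumerate}
\end{alg}

The \emph{matrix version} uses matrix products, conjugate transposes and a Gaussian test matrix, and we call its result $\X_v$. We begin with two passes. For real $\A$ and $\Om$, the next theorem is the mean-square form of \cite[Theorem 10.5]{HMT}.

\begin{thm}[Average Frobenius error for two passes]\label{thm:two}
Let $\A\in\mathbb C^{m\times n}$, let $\Om$ be an $n\times L$ Gaussian test matrix, and let $\bP$ be the orthogonal projector onto $\range(\A\Om)$. Then
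\[
\E\|(\I-\bP)\A\|_F^2\le\Big(1+\frac R{P-1}\Big)\sum_{j>R}\sigma_j(\A)^2 .
\]
\end{thm}

More passes are handled by applying Theorem \ref{thm:two} to a power of the data matrix, as is done for the spectral norm in \cite{HMT,Bj}. Below, a gap $0/0$ is read as $0$. The gaps need not be small.

\begin{thm}[Average Frobenius error for matrices]\label{thm:mat}
Let $\X\in\mathbb C^{I_1\times I_2}$ have singular values $\sigma_j$, and put $\tau_R=\sigma_{R+1}/\sigma_R$. The matrix version of Algorithm \ref{alg} satisfies
\[
\E\|\X-\X_v\|_F^2\le\Big(1+\frac R{P-1}\,\tau_R^{2v-4}\Big)\sum_{j>R}\sigma_j^2 .
\]
\end{thm}

Summing over the Fourier slices gives the main result.

\begin{thm}[Average Frobenius error for tensors]\label{thm:ten}
Let $\cOm$ be a Gaussian tensor of either kind in Definition \ref{def:gt}, and put $\tau_R^{(i)}=\sigma^{(i)}_{R+1}/\sigma^{(i)}_R$. Algorithm \ref{alg} satisfies
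\[
\E\|\cX-\cX_v\|_F\le\Bigg(\frac1{I_3}\sum_{i=1}^{I_3}\Big(1+\frac R{P-1}\big(\tau_R^{(i)}\big)^{2v-4}\Big)\sum_{j>R}\big(\sigma_j^{(i)}\big)^2\Bigg)^{1/2}.
\]
\end{thm}

The three theorems are proved in the Appendix.

For $v=2q+2$ the exponent is $4q$, which is the bound stated in \cite{ZSKA}. For $v=2q+1$ the sketch is $(\cX^T*\cX)^q*\cOm$, and the exponent is $2(2q-1)$. This is the bound of \cite[Theorems 2 and 4]{APC}, with one necessary correction. Those theorems print the exponent $2(2v-1)$ and call $v$ the number of passes. Their proof, however, analyzes $(\X^T\X)^v\Om$, so the letter $v$ there stands for our $q$. Under that reading, our bounds are exactly theirs. If $v$ counts passes, the printed bounds are false, as Example \ref{ex:sharp} shows.

\section{Examples}\label{sec:ex}
Neither example is used in the proofs.

\begin{exa}[The exponent is optimal]\label{ex:sharp}
Fix an odd $v\ge3$ and $P\ge2$, and take $R=I_3=1$. Let $\X=\operatorname{diag}(1,\tau,\dots,\tau)$ have order $N+1$, where $\tau=N^{-1/(2v-2)}$ and $N\to\infty$. Then $\X_v=\X\bP$, where $\bP$ projects onto the range of $\Y=\X^{v-1}\Om$ and has rank $P+1$. With $\delta=1-\bP_{11}$, the error $\varepsilon=\|\X-\X_v\|_F$ satisfies
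\[
\varepsilon^2=\delta+\tau^2(N-P-\delta)=T+Z,
\]
where $T=N\tau^2=\tau^{4-2v}\to\infty$ and $Z=(1-\tau^2)\delta-P\tau^2\in[-P,P]$.

Let $\mathbf g^T$ be the first row of $\Om$. The law of large numbers gives $\Y^T\Y\to\mathbf g\mathbf g^T+\I$, and hence
\[
\delta=1-\mathbf g^T(\Y^T\Y)^{-1}\mathbf g\longrightarrow\frac1{1+\|\mathbf g\|^2}.
\]
Also $\operatorname{Var}\varepsilon\le\E(\varepsilon-\sqrt T)^2\le P^2/T\to0$. By bounded convergence,
\[
(\E\varepsilon)^2-T=\E Z-\operatorname{Var}\varepsilon\longrightarrow\E\frac1{1+\|\mathbf g\|^2}>0 .
\]
Theorem \ref{thm:ten} with an exponent $\alpha>2v-4$ would bound the left side by $\tau^{\alpha-(2v-4)}/(P-1)$, which tends to zero. So every such exponent, including $2(2v-1)$, fails for arbitrarily small $\tau$.
\end{exa}

\begin{exa}[The usual moment identity fails for first-slice tensors]
For $R=1$ and $n=2$, the earlier proofs use $\E|\Om_2\Om_1^\dagger|^2=1/(P-1)$. Let $\Om$ be real Gaussian, and let a Fourier slice have right singular vectors $(1,\pm\sqrt{-1})^T/\sqrt2$. Such slices occur as soon as $I_3\ge3$. Then $\Om_1=\mathbf a$ is a standard complex Gaussian row of length $L=P+1$, and $\Om_2$ is its complex conjugate. The length and the direction of $\mathbf a$ are independent, so
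\[
\E|\Om_2\Om_1^\dagger|^2=\E\frac{|\sum_t a_t^2|^2}{\|\mathbf a\|^4}=\frac{\E|\sum_t a_t^2|^2}{\E\|\mathbf a\|^4}=\frac{2L}{L(L+1)}=\frac2{P+2}.
\]
This exceeds $1/(P-1)$ when $P\ge5$. Averaging the structural bound therefore does not give the stated constant in this model, although Theorem \ref{thm:ten} shows that the constant is valid.
\end{exa}

\section{Conclusion and future works}\label{sec:con}
We derived the average error bound of the pass-efficient randomized t-SVD, with its optimal exponent, from the Cauchy--Binet formula, a Gaussian integral and a scalar inequality. The proof rotates the columns of the random matrix but never its rows, so it does not matter whether the singular vectors are real or complex. A natural next question is whether the same method gives deviation bounds, or bounds for the truncated output, for first-slice Gaussian tensors.

\section{Appendix}
We start with the volume sampling calculation of \cite{DRVW,GS}, written for independent random vectors.

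\begin{pre}\label{pre:vol}
Let $\z_1,\dots,\z_{d+1}$ be independent random vectors in $\mathbb C^m$, where $d\ge R$. Suppose that they have a common second moment matrix $\E\,\z_t\z_t^*$, with eigenvalues $\mu_1\ge\dots\ge\mu_m$. Then
\[
\E\,\Delta(\z_1,\dots,\z_{d+1})\le\frac{d+1}{d+1-R}\Big(\sum_{j>R}\mu_j\Big)\,\E\,\Delta(\z_1,\dots,\z_d).
\]
\end{pre}

\begin{proof}
Work in an orthonormal eigenbasis of the second moment matrix. By the Cauchy--Binet formula, $\Delta(\z_1,\dots,\z_d)$ is the sum of the squared moduli of the $d\times d$ minors of $[\z_1,\dots,\z_d]$. The $d!$ terms in the expansion of the minor with row set $S$ are orthogonal in $L^2$, and each has mean square $\prod_{j\in S}\mu_j$. Hence
\[
\E\,\Delta(\z_1,\dots,\z_d)=d!\,e_d,\qquad e_d=\sum_{|S|=d}\ \prod_{j\in S}\mu_j,
\]
and likewise for $d+1$. Every set of $d+1$ indices has at least $d+1-R$ elements larger than $R$. Therefore $(d+1-R)\,e_{d+1}\le e_d\sum_{j>R}\mu_j$.
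\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:two}]
Put $\Y=\A\Om=[\y_1,\dots,\y_L]$ and
\[
F=\|(\I-\bP)\A\|_F^2,\qquad D=\det(\Y^*\Y),\qquad C=\frac{L-1}{P-1}\sum_{j>R}\sigma_j(\A)^2 .
\]
We must show that $\E F\le C$. If $\rank\A<L$, then $F=0$ almost surely by (G3). Otherwise $D>0$ almost surely, and diagonalizing $\Y^*\Y$ gives
\[
\int_{\mathbb C^L}D\,e^{-\pi\|\Y\x\|^2}\,d\x=1 .
\]
By Tonelli's theorem, it is therefore enough to prove, for each fixed $\x\in\mathbb C^L$, that
\begin{equation}\label{goal}
\E\big[FD\,e^{-\pi\|\Y\x\|^2}\big]\le C\,\E\big[D\,e^{-\pi\|\Y\x\|^2}\big].
\end{equation}

Some real orthogonal $\mathbf O$ maps both $\operatorname{Re}\x$ and $\operatorname{Im}\x$ into the span of the first two coordinate vectors. Replacing $\Om$ by $\Om\mathbf O$ changes neither $F$ nor $D$. By (G2), we may thus assume that $\Y\x=x_1\y_1+x_2\y_2$.

Now condition on $\om_1,\om_2$, and write $\E'$ for the conditional expectation. The exponential becomes a constant, so \eqref{goal} will follow from $\E'[FD]\le C\,\E'D$. Let $\bP_2$ be the orthogonal projector onto $\operatorname{span}\{\y_1,\y_2\}$, and let $\B=(\I-\bP_2)\A$. Draw one more independent column $\om_{L+1}$. By (G1), $F$ is the average over this column of $\operatorname{dist}(\A\om_{L+1},\range\Y)^2$. So \eqref{gram} gives
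\begin{align*}
\E'D&=\Delta(\y_1,\y_2)\;\E'\Delta(\B\om_3,\dots,\B\om_L),\\
\E'[FD]&=\Delta(\y_1,\y_2)\;\E'\Delta(\B\om_3,\dots,\B\om_{L+1}).
\end{align*}
The vectors $\B\om_t$, $t\ge3$, are conditionally independent with second moment matrix $\B\B^*$, whose eigenvalues are $\sigma_j(\B)^2\le\sigma_j(\A)^2$. Proposition \ref{pre:vol} with $d=L-2$ yields $\E'[FD]\le C\,\E'D$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:mat}]
Let $\A=\cdots\X\X^*\X$ be the alternating product with $v-1$ factors. Put $\bH=\X^*\X$ for odd $v$ and $\bH=\X\X^*$ for even $v$, so that $\A\A^*=\bH^{v-1}$. Let $\bP$ be as in Theorem \ref{thm:two}. The span of the basis computed in pass $v-1$ contains $\range(\A\Om)$, so $\|\X-\X_v\|_F^2\le\tr\big(\bH(\I-\bP)\big)$.

If $\sigma_R=0$, then $\range(\bP)=\range(\A)=\range(\bH)$ almost surely by (G3), and the error vanishes. Otherwise, scale $\X$ so that $\sigma_R=1$. The eigenvalues $\sigma_j^2-\sigma_j^{2v-2}$ of $\bH-\bH^{v-1}$ are then nonpositive for $j\le R$ and nonnegative for $j>R$. In an orthonormal eigenbasis of $\bH$, the diagonal entries of $\I-\bP$ lie in $[0,1]$. Hence
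\[
\tr\big(\bH(\I-\bP)\big)\le\tr\big(\bH^{v-1}(\I-\bP)\big)+\sum_{j>R}\big(\sigma_j^2-\sigma_j^{2v-2}\big).
\]
The trace on the right is $\|(\I-\bP)\A\|_F^2$, so Theorem \ref{thm:two} gives
\[
\E\|\X-\X_v\|_F^2\le\sum_{j>R}\sigma_j^2+\frac R{P-1}\sum_{j>R}\sigma_j^{2v-2}.
\]
Finally, $\sigma_j^{2v-2}\le\tau_R^{2v-4}\sigma_j^2$ for $j>R$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:ten}]
Algorithm \ref{alg} runs its matrix version on every Fourier slice. Each Fourier slice of $\cOm$ is a Gaussian test matrix, apart from a factor $\sqrt{I_3}$ in the dense case, which changes no range. Apply Theorem \ref{thm:mat} to each slice, sum by \eqref{parseval}, and use $\E\|\cdot\|_F\le(\E\|\cdot\|_F^2)^{1/2}$.
\end{proof}

\end{document}
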